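# Physical Margins of Sampled-Data Systems with Polytopic Inputs: A Sharp $T^{4/3}$ Law for Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much clearance a safe continuous-time trajectory needs in order that some zero-order-hold input with time-step $T$ is safe from the same initial state. We consider control-affine systems on a finite horizon, with polytopic input sets and data whose first derivatives are locally Lipschitz. We prove that a clearance of order $T^{4/3}$ suffices for one state constraint, for a corridor (a two-sided bound on one output), and more generally for constraints that we call single-channel. No assumption is made on commutativity, relative degree, control authority, or regularity of the safe input. The bound is uniform in the corridor width, and as a uniform bound it is sharp. We also show that a single smooth constraint can require a clearance of order $T^{3/2}$, so no general quadratic bound exists, and that bounds on two outputs can require order $T$.

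## I. Introduction

Control barrier functions (CBFs) certify safety for inputs that may change at any instant. A digital controller holds each input for a time-step $T$, and some safe states are lost as a result. Breeden, Garg, and Panagou [1] measured this loss by the *physical margin*, the depth of the boundary layer that a sampled CBF condition may exclude. They improved its order from $T$, as obtained from [2], to $T^2$. They showed that this can decide whether a vehicle passes a narrow corridor, and asked whether higher-order approximations would do better still.

Further sampled-data conditions appear in [3]–[6]. Conditions of this kind give safety as long as an admissible input satisfies them. They leave open how much is lost by the best possible zero-order-hold (ZOH) controller when inputs are bounded. For that question, averaging the input over each step gives a loss of order $T$, which is also the order proved for the state-constrained Euler method in [7]. Veliov [8], [9] obtained higher orders for reachable sets, under additional structural conditions and without state constraints. The second-order scheme of [10] treats two non-commuting vector fields by parameterizing the reachable set of the Brockett integrator.

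This paper determines the worst-case order of the loss for corridors. Table I lists the results. To our knowledge, the upper bound is the first of order higher than one that allows a state constraint of arbitrary relative degree, non-commuting vector fields, and arbitrary measurable inputs.

| Constraints | Clearance that always suffices | Clearance that some smooth system needs |
|---|---|---|
| One inequality | $CT^{4/3}$ | $cT^{3/2}$ |
| One output in an interval | $CT^{4/3}$ | $cT^{4/3}$ |
| Two outputs in intervals | $CT$ | $cT$ |

*Table I: Results for polytopic inputs, a finite horizon, and small $T$. The upper bounds are uniform in the interval widths. The last two lower bounds occur at widths proportional to $T$.*

The obstacle to exceeding first order is that a rapidly switching input moves the state along Lie brackets, and averaging destroys this motion. Recreating it with slower switching threatens to violate the constraints. We show that, on average over finitely many alternatives, the motion can be recreated with a bounded number of switches and without enlarging the range of one chosen output. Doing so on windows of length $\ell$ costs $O(\ell^2+T^2/\ell)$, which is $O(T^{4/3})$ for $\ell\approx T^{2/3}$.

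## II. Preliminaries and Problem Formulation

**Notations:** Let $\mathcal C^1_{loc}$ denote the differentiable functions with locally Lipschitz derivative. Let $e_i$ be the standard basis vectors, and let $a\wedge b=ab^{\mathrm T}-ba^{\mathrm T}$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ sums the absolute values of all entries.

**Problem formulation:** Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U=\operatorname{conv}\{v_1,\dots,v_p\}\subset\mathbb R^m, \tag{1}$$
with the safe set
$$S=\{x\mid h_j(x)\le 0,\ j=1,\dots,q\}.$$
Throughout, $f,g,h_j\in\mathcal C^1_{loc}$. Write $F_i=f+gv_i$ and $\dot h_j(x,u)=L_fh_j(x)+L_gh_j(x)u$.

A *trajectory* is a solution of (1) under a measurable input. It is a *ZOH trajectory* if the input is constant on each step $[kT,(k+1)T)$. The least conservative condition of [1] is the following.

**Lemma 1** ([1, Thm. 3, Cor. 3]). *Let $q=1$ and $\gamma\in(0,1]$. Let $\eta\ge0$ bound $\ddot h_1$ from above during any step that begins in $S$. A ZOH input renders $S$ forward invariant if, at every sampled state $x_k$,*
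$$\dot h_1(x_k,u_k)\le-\frac{\gamma}{T}h_1(x_k)-\frac{T\eta}{2}. \tag{2}$$

The right side of (2) vanishes at depth $\eta T^2/(2\gamma)$, which is its physical margin. However, (2) need not remain feasible in $U$, even from states that can be kept safe in continuous time. We therefore use a margin that accounts for feasibility and does not depend on the controller.

**Comparison metric:** Fix a horizon $\tau>0$ and a compact set $K\subset\mathbb R^n$. A trajectory has *clearance* $\delta$ if $h_j(x(t))\le-\delta$ for all $j$ and all $t\in[0,\tau]$.

**Definition 1 (Optimal physical margin).** Let $\delta^*(T)$ be the infimum of all $\delta>0$ with the following property: for every trajectory $x:[0,\tau]\to K$ with clearance $\delta$, some ZOH trajectory from $x(0)$ stays in $S$ on $[0,\tau]$.

Every sampled feedback law produces a ZOH trajectory. Thus a lower bound on $\delta^*$ applies to all sampled controllers.

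**Problem 1.** *Determine the worst-case order of $\delta^*(T)$ as $T\to0$.*

We solve Problem 1 for the following class.

**Definition 2 (Single-channel constraints).** The constraints are *single-channel* on $K$ if, for each $x\in K$, there is an affine function $c_x:U\to\mathbb R$ such that every $\dot h_j(x,\cdot)$ is either constant or a real multiple of $c_x$.

No regularity of $x\mapsto c_x$ is required. The class includes:

- any single constraint, for any system;
- any corridor $a\le y(x)\le b$, for any system;
- any finite family of position constraints for a unicycle, since each $\dot h_j$ is a multiple of the speed input.

Any finite number of constraints with $L_gh_j\equiv0$ may be added in each case.

We will also use a selection lemma of Bárány and Grinberg, whose short proof is included.

**Lemma 2** ([11]). *Let $V_1,\dots,V_M\subset\mathbb R^n$ be finite sets of vectors of norm at most $R$, and let $\bar w_k\in\operatorname{conv}V_k$. There exist $w_k\in V_k$ with $\|\sum_{i\le k}(w_i-\bar w_i)\|\le2nR$ for all $k$.*

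*Proof.* At stage $k$ we keep probability weights on $V_1,\dots,V_k$ whose means sum to $\sum_{i\le k}\bar w_i$. A set is decided once its weights form a point mass, and it is not changed afterwards.

To advance a stage, append weights with mean $\bar w_{k+1}$. Suppose $r$ sets are now undecided. The weights on these sets that preserve the sum of their means form a polytope, defined by nonnegativity and $n+r$ equations. Move to a vertex. It has at most $n+r$ positive entries, so at most $n$ sets remain undecided.

After stage $M$, decide the remaining sets arbitrarily. The final choices differ from the stage-$k$ means in at most $n$ of the first $k$ sets, by at most $2R$ each. ∎

## III. New Methods

A *path of length $\ell$* is a Lipschitz map $X:[0,\ell]\to\mathbb R^p$ with $X(0)=0$, $\dot X_i\ge0$, and $\sum_i\dot X_i=1$. It encodes the input $u=\sum_i\dot X_iv_i$, so that $\dot x=\sum_i\dot X_iF_i(x)$. Every measurable input has such an encoding, by barycentric coordinates in a triangulation of $U$. The *area* of $X$ is
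$$A(X)=\int_0^\ell X\wedge\dot X\,dt .$$

Fix $c\in\mathbb R^p$. We call $c\cdot X(t)$ the *height* of the path, and the interval of its values the *range*. We first simplify paths while preserving endpoint and mean area and not enlarging the range. We then apply this to (1).

### *1) Reducing the Number of Switches*

Define three kinds of *letters*:

- *rising* letters $e_i/c_i$, for $c_i>0$;
- *falling* letters $e_i/|c_i|$, for $c_i<0$;
- *level* letters, namely $e_i$ for $c_i=0$, and all sums of one rising and one falling letter.

These change the height by $+1$, $-1$, and $0$, respectively. There are at most $p^2$ level letters.

A *segment* is a positive multiple of a letter, and a *word* is a finite sequence $W=(w_1,\dots,w_N)$ of segments. A word defines a path that traverses each $w_i$ in time $\|w_i\|_1$. Its area is
$$A(W)=\sum_{i<l}w_i\wedge w_l. \tag{3}$$

The next lemma is the central step. Its merging move is familiar from work on symplectic capacities of polytopes [12]. The exchange of peaks is what allows the range to be respected.

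**Lemma 3.** *For every word $W$, the matrix $A(W)$ is a convex combination of areas of words that have at most $7p^3$ segments, the same endpoint as $W$, and range contained in that of $W$.*

*Proof.* Order words first by their number of non-level segments, and then by their number of level segments. We give two moves. Each writes $A(W)$ as a convex combination of areas of strictly smaller words, with the same endpoint and with range contained in that of $W$. By induction, it then suffices to bound the length of a word to which neither move applies.

*Merging.* Suppose that $\alpha a$ precedes $\beta a$, for the same letter $a$, and that one of the following holds:

- $a$ is level;
- $a$ is rising, and no falling segment lies between the two;
- $a$ is falling, and no rising segment lies between the two.

Let $D$ be the sum of the segments between them. By (3), merging the first into the second changes the area by $-2\alpha\,a\wedge D$. Merging the second into the first changes it by $2\beta\,a\wedge D$. A convex combination of these changes is zero.

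If $a$ is level, no other segment changes height. Otherwise the height along the affected part remains monotone between the same two values. In both cases the range does not grow.

*Exchanging peaks.* A *peak of type $(a,b)$* is a rising segment $\alpha a$ followed immediately by a falling segment $\beta b$. Its *summit* is the point between them. Its *cap* consists of the pieces $sa$ and $sb$ adjacent to the summit, where $s=\min\{\alpha,\beta\}$.

Suppose two peaks have the same type $(a,b)$, with cap sizes $s_1$ and $s_2$ in order of occurrence. Let $D$ be the displacement from the first summit to the second, and let $\rho=a+b$, which is a level letter. Form three words:

- $W_0$: replace the first cap by $s_1\rho$.
- $W_1$: delete the first cap and insert $s_1\rho$ at the second summit.
- $W_2$: delete the second cap and insert $s_2\rho$ at the first summit.

Each has the same endpoint as $W$ and fewer non-level segments. All retained pieces keep their heights, and the new level segment lies at a height visited by $W$.

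Put $\Delta_i=A(W_i)-A(W)$. Since $\rho\wedge b=a\wedge b=-\rho\wedge a$, formula (3) gives
$$
\begin{aligned}
\Delta_0&=-s_1^2\,a\wedge b,\\
\Delta_1&=-s_1^2\,a\wedge b-2s_1\rho\wedge(D-s_1b)=s_1^2\,a\wedge b-2s_1\,\rho\wedge D,\\
\Delta_2&=-s_2^2\,a\wedge b+2s_2\rho\wedge(D-s_2a)=s_2^2\,a\wedge b+2s_2\,\rho\wedge D .
\end{aligned}
$$
Therefore
$$\frac{s_1+s_2}{s_1^2}\Delta_0+\frac1{s_1}\Delta_1+\frac1{s_2}\Delta_2=0,$$
so $A(W)$ is a convex combination of the $A(W_i)$.

*Counting.* Suppose neither move applies. Then there are at most $p^2$ level segments and at most $p^2$ peaks. Ignoring level segments, split the word into maximal rising and falling runs. No letter repeats within a run, so each run has at most $p$ segments.

Each passage from a rising run to a falling run is a peak or contains a level segment. There are thus at most $2p^2$ such passages, and at most $4p^2+2$ runs. The word has at most $p^2+p(4p^2+2)\le7p^3$ segments. ∎

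The bound does not depend on $c$. This is why no assumption on relative degree will be needed. Next, we move the switches onto the sampling grid.

**Lemma 4.** *Let $X$ be a path whose length $\ell$ is a multiple of $T$. There is a finite family $\mathcal Z$ of paths of length $\ell$, each affine on every step, with the endpoint of $X$ and with range contained in that of $X$. Moreover, for some convex weights $\mu_Z$,*
$$\Big\|A(X)-\sum_{Z\in\mathcal Z}\mu_ZA(Z)\Big\|_1\le8p^3T^2. \tag{4}$$

*Proof.* A path of length $d$ satisfies $\|A\|_1\le d^2$. If a piece of a path is replaced by another with the same increment, the total area changes by the difference of the areas of the two pieces, each translated to the origin.

Cut $X$ into pieces of length at most $T^2/(2\ell)$. Write the increment of each piece as a sum of segments, pairing rising with falling amounts into level segments until one kind is exhausted. Replace the piece by these segments. The height is then monotone along each piece, so the range does not grow. The result is a word $W$ with $\|A(W)-A(X)\|_1\le T^2$.

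Apply Lemma 3 to $W$, and interpolate each resulting word linearly at the sampling times. Interpolation preserves the endpoint and does not enlarge the range. It alters at most $7p^3$ steps, and each changes the area by at most $T^2$. ∎

### *2) Construction of a Safe Zero-Order-Hold Input*

The error in (4) does not grow with $\ell$. Matching iterated integrals in the mean by finitely many simple paths is the idea behind cubature on Wiener space [13]. Here, Lemma 2 turns the mean into a single input. This gives the main result.

**Theorem 1.** *Consider (1), with $U$ a polytope and $f,g,h_j\in\mathcal C^1_{loc}$. Let the constraints be single-channel on the compact set $K$, and let $\tau>0$. There exist $C,T_0>0$ with the following property. For every $T\le T_0$, every $\tau'\le\tau$, and every trajectory $x:[0,\tau']\to K$, there is a ZOH trajectory $\tilde x$ from $x(0)$ such that:*

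*(i) $\|\tilde x(\tau')-x(\tau')\|\le CT^{4/3}$, and $\|\tilde x(t)-x(t)\|\le CT^{2/3}$ for all $t\in[0,\tau']$;*

*(ii) for every $j$ and $t\in[0,\tau']$ there is $t'\in[0,\tau']$ with $|t'-t|\le2T^{2/3}$ and*
$$|h_j(\tilde x(t))-h_j(x(t'))|\le CT^{4/3}.$$

*In particular, $\delta^*(T)\le CT^{4/3}$. The same $C$ and $T_0$ work if constants are added to the $h_j$.*

*Proof.* Multiply $f,g,h_j$ by a smooth, compactly supported cutoff equal to one near $K$. By (i), this does not affect the conclusion for small $T$. The data and their first derivatives are now bounded and globally Lipschitz. Constants in $O(\cdot)$ depend only on these bounds and on $n,p,\tau$.

*Expansion.* Let $\Phi_X(z)$ be the state reached from $z$ under a path $X$ of length $\ell$. Along the way,
$$x(t)=z+\sum_iX_i(t)F_i(z)+O(t^2). \tag{5}$$
Substitute (5) into $\dot x=\sum_l\dot X_lF_l(x)$, and use $2\int X_i\dot X_l\,dt=X_i(\ell)X_l(\ell)+A_{il}(X)$. This gives
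$$\Phi_X(z)=z+\sum_iX_i(\ell)F_i(z)+\frac12\sum_{i,l}\big(X_i(\ell)X_l(\ell)+A_{il}(X)\big)DF_l(z)F_i(z)+O(\ell^3). \tag{6}$$
By the variational equation, $D\Phi_X$ has Lipschitz constant $O(\ell)$.

*Windows.* Take $T\le1$ and $\ell=T\lceil T^{-1/3}\rceil$. Then $\ell\le2T^{2/3}$ and $T^2\le\ell^3$. Let $M=\lfloor\tau'/\ell\rfloor$ and $z_k=x(k\ell)$. For $k<M$, let $X^k$ encode the given input on $[k\ell,(k+1)\ell]$.

Apply Lemma 4 to $X^k$ with $c=(c_{z_k}(v_1),\dots,c_{z_k}(v_p))$ to obtain a family $\mathcal Z_k$. For $Z\in\mathcal Z_k$, set
$$d_k(Z)=\frac12\sum_{i,l}\big(A_{il}(Z)-A_{il}(X^k)\big)DF_l(z_k)F_i(z_k).$$
Each $d_k(Z)$ is $O(\ell^2)$. By (4), some convex combination of them is $O(T^2)=O(\ell^3)$.

The paths $Z$ and $X^k$ have the same endpoint. Hence, for $\|\varepsilon\|\le\ell$, (6) yields
$$
\begin{aligned}
\Phi_Z(z_k+\varepsilon)&=\Phi_{X^k}(z_k+\varepsilon)+d_k(Z)+O(\ell^3)\\
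&=z_{k+1}+D\Phi_{X^k}(z_k)\varepsilon+d_k(Z)+O(\ell^3).
\end{aligned} \tag{7}
$$

*Selection.* Let $J_0$ be the identity and $J_{k+1}=D\Phi_{X^k}(z_k)J_k$. By Grönwall's inequality, $J_k$ and $J_k^{-1}$ are $O(1)$. Apply Lemma 2 to the sets $\{J_{k+1}^{-1}d_k(Z)\mid Z\in\mathcal Z_k\}$. It provides $Z^k\in\mathcal Z_k$ such that, for all $k\le M$,
$$\sum_{i<k}J_{i+1}^{-1}d_i(Z^i)=O(\ell^2)+M\,O(\ell^3)=O(\ell^2). \tag{8}$$

Use the input encoded by $Z^k$ on window $k$. On the leftover interval $[M\ell,\tau']$, let $X^M$ encode the given input and use its chord $Z^M$. This defines a ZOH trajectory $\tilde x$.

Let $\varepsilon_k=\tilde x(k\ell)-z_k$, so $\varepsilon_0=0$. If $\|\varepsilon_i\|\le\ell$ for all $i<k$, then (7) gives
$$\varepsilon_k=J_k\sum_{i<k}J_{i+1}^{-1}\big(d_i(Z^i)+O(\ell^3)\big).$$
By (8), $\|\varepsilon_k\|\le C_1\ell^2$, with $C_1$ independent of $k$ and $T$. Choose $T_0$ so that $C_1\ell\le1$. By induction, this bound holds for all $k\le M$. Applying (5) on each window and on the leftover interval proves (i).

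*Constraints.* Let $c^j=(\dot h_j(z_k,v_1),\dots,\dot h_j(z_k,v_p))$. On window $k$, including $k=M$, (5) gives
$$
\begin{aligned}
h_j(\tilde x(k\ell+\sigma))&=h_j(z_k)+c^j\cdot Z^k(\sigma)+O(\ell^2),\\
h_j(x(k\ell+\sigma'))&=h_j(z_k)+c^j\cdot X^k(\sigma')+O(\ell^2).
\end{aligned}
$$
If $\dot h_j(z_k,\cdot)$ is constant, the linear terms agree for $\sigma'=\sigma$. Otherwise $c^j$ is a multiple of $c=(c_{z_k}(v_i))_i$. The range of $Z^k$ lies in that of $X^k$, so the linear terms agree for some $\sigma'$ in the same window. This proves (ii).

Finally, (ii) shows that $\tilde x$ is safe whenever $x$ has clearance $CT^{4/3}$. Both (i) and (ii) are unchanged when constants are added to the $h_j$. ∎

**Remark 1.** For the bound on $\delta^*$, Definition 2 is needed at $x$ only for the constraints with $h_j(x)\ge-\beta$, where $\beta>0$ is fixed. The others stay negative throughout a window when $T$ is small. Thus the bound also covers finitely many disjoint closed obstacles $\{h_j\ge0\}$, for any system (1).

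The endpoint estimate in (i) allows the construction to be restarted. This gives safety for all time when a possibly nonsmooth barrier function is available.

**Corollary 1.** *Let $V:\mathbb R^n\to[0,\infty)$ be $L$-Lipschitz, with $K=\{V\le1\}$ compact, and let the constraints be single-channel on $K$. Suppose that for some $\lambda>0$, every point of $K$ starts a trajectory with $V(x(t))\le e^{-\lambda t}V(x(0))$ on $[0,1]$. Take $C$ from Theorem 1 with $\tau=1$, and set $C'=C+LC/(1-e^{-\lambda/2})$. If $T$ is sufficiently small and $h_j\le V-C'T^{4/3}$ on $K$ for all $j$, then every point of $\{V=0\}$ starts a ZOH trajectory that remains in $S$ for all $t\ge0$.*

*Proof.* Let $\tau'=T\lfloor1/T\rfloor\in[1/2,1]$. At each time $k\tau'$, apply Theorem 1 to the assumed trajectory from the current state. By (i), the values $V_k$ of $V$ at these times satisfy
$$V_{k+1}\le e^{-\lambda/2}V_k+LCT^{4/3}.$$
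Hence $V_k\le(C'-C)T^{4/3}\le1$, and the construction continues indefinitely. By (ii), on the $k$th interval $h_j(\tilde x(t))\le V_k-C'T^{4/3}+CT^{4/3}\le0$. ∎

## IV. Case Studies

We now prove the lower bounds in Table I. All three systems have smooth data independent of $T$, with state $x\in\mathbb R^5$, horizon $\tau=4$, and $K=[-4,4]^5$. The coordinate $x_4$ is a parameter and $x_5$ is a clock:
$$\dot x_4=0,\qquad \dot x_5=1 .$$
We always start from $x_5(0)=0$.

Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi(t)=\psi(t-2)$ and $I=\int_0^2\psi\,dt\in[1,2]$.

In each system, $x_1$ is constrained until time 3. The coordinate $x_3$ is frozen after time 2 and must be nonnegative at time 4. To prove $\delta^*(T)\ge\delta$, it suffices to find a trajectory in $K$ with clearance $\delta$ whose initial state admits no safe ZOH trajectory.

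First, consider a corridor. Let $U=[-1,1]^2$ and
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=\psi(x_5)\,(x_1u_2-x_2^2), \tag{9}$$
$$y=\chi(x_5)x_1+(1-\chi(x_5))(x_3-x_4),\qquad h_1=y-x_4,\quad h_2=-y-x_4 . \tag{10}$$
The safe set is $|y|\le x_4$. To increase $x_3$ efficiently, the system must cross the corridor whenever $u_2$ reverses. Holding the input slows each crossing, while infrequent reversals make $x_2^2$ large.

**Theorem 2.** *For (9)–(10) and all sufficiently small $T$,*
$$15^{-4}\,T^{4/3}\le\delta^*(T)\le CT^{4/3}.$$

*Proof.* Since $\dot h_2=-\dot h_1$, Theorem 1 gives the upper bound. For the lower bound, set
$$r_0=T/15^3,\qquad\delta=r_0^{4/3},\qquad s=r_0^{2/3},\qquad x_4=r=r_0+\delta .$$

*A trajectory with clearance $\delta$.* Start at $(x_1,x_2)=(r_0,0)$. Let $u_2$ alternate between $+1$ and $-1$, beginning with $+1$ and keeping each value for time $s$. After each reversal, use $u_1=u_2$ for time $2r_0\le s$. Use $u_1=0$ at all other times.

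Then $|x_1|\le r_0$ and $0\le x_2\le s$. The quantity $r_0-x_1u_2$ vanishes except during crossings, and it integrates to $2r_0^2$ over each. At most $2/s$ crossings begin in $[0,2]$, so
$$x_3(2)-x_3(0)\ge Ir_0-4r_0^2/s-2s^2=Ir_0-6\delta .$$
Choose $x_3(0)$ so that $x_3(2)=\delta$. Then $x_3(0)\le7\delta-Ir_0$. For $t\ge2$ we have $x_3-x_4=-r_0$. Hence $|y|\le r_0$ on $[0,4]$, and the clearance is $\delta$.

*No ZOH trajectory from this state is safe.* Suppose one is. Then $|x_1|\le r$ on $[0,3]$, so $Q=r-x_1u_2+x_2^2\ge0$ there.

Call a step *efficient* if $\bar x_1u_2>r/2$, where $\bar x_1$ is the mean of $x_1$ over the step. On any other step in $[0,1]$, $\int Q\,dt\ge rT/2$.

On an efficient step, $|u_2|>1/2$ and $|\bar x_1|>r/2$. Since $x_1$ is affine on the step and bounded by $r$, both of its endpoint values are nonzero with the sign of $u_2$. Consecutive efficient steps therefore have the same sign of $u_2$.

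Let $b$ be the smallest multiple of $T$ with $b^3\ge24rT$. For small $T$, $b\le6(rT)^{1/3}\le1$. Group the steps into blocks of duration $b$. If all steps of a block are efficient, then $x_2$ is monotone on it with speed at least $1/2$, so
$$\int x_2^2\,dt\ge b^3/48\ge rT/2 .$$
Thus $\int Q\,dt\ge rT/2$ on every block in $[0,1]$. There are at least $1/(2b)$ such blocks, so
$$\int_0^1Q\,dt\ge\frac{(rT)^{2/3}}{24}\ge\frac{225}{24}\,\delta>9\delta .$$
It follows that
$$x_3(4)=x_3(0)+Ir-\int_0^2\psi Q\,dt<7\delta+I\delta-9\delta\le0 .$$
This violates $h_2\le0$ at time 4. ∎

Second, consider a single constraint, as in [1]. Let $U=\operatorname{conv}\{e_1,\dots,e_4\}\subset\mathbb R^4$ and
$$
\begin{gathered}
\dot x_1=u_1+u_2-u_3,\qquad\dot x_2=u_3-u_4,\qquad\dot x_3=\psi(x_5)\big(u_1x_4^2/8-P\big),\\
P=(u_1+u_4)x_1+u_1x_2^2+u_3(x_1+x_2-x_4)^2,\\
h_1=-\chi(x_5)x_1-(1-\chi(x_5))x_3 .
\end{gathered} \tag{11}
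$$
The gradient of $h_1$ never vanishes.

**Theorem 3.** *For (11) and all sufficiently small $T$, $\delta^*(T)\ge T^{3/2}/3000$.*

*Proof.* Let $\delta=T^{3/2}/3000$ and $s=\sqrt T$. Start at $(\delta,0,-T^2,s,0)$.

*A trajectory with clearance $\delta$.* Repeat the following cycle:

1. Apply $e_1$ for time $T/8$.
2. Apply $e_2$ until $x_1=s$.
3. Apply $e_3$ until $x_1=\delta$.
4. Apply $e_4$ until $x_2=0$.

A cycle lasts at most $3s$ and keeps $x_1\ge\delta$. At time $\sigma$ into the first phase, $u_1T/8-P=T/8-\sigma-\delta$. In the other three phases this quantity equals $0$, $0$, and $-\delta$.

Thus $u_1T/8-P+\delta$ is nonnegative, and it integrates to at least $T^2/128$ per cycle. At least $1/(6s)$ full cycles lie in $[0,1]$. For small $T$,
$$x_3(2)\ge-T^2-2\delta+T^{3/2}/768\ge\delta ,$$
so $h_1\le-\delta$ on $[0,4]$.

*No ZOH trajectory from this state is safe.* Suppose one is, so that $x_1\ge0$ and $P\ge0$ on $[0,3]$. We claim that every step meeting $[0,2]$ satisfies
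$$\int P\,dt\ge u_1T^2/8. \tag{12}$$

If $u_3\ge u_1/2$, then, since $s\le1$,
$$P\ge\frac{u_1}2\Big(x_1+\frac{(s-x_1)^2}2\Big)\ge\frac{u_1s^2}4=\frac{u_1T}{4},$$
which gives (12).

If $u_3<u_1/2$, then $\dot x_1\ge(u_1+u_2)/2$, so $\int x_1\,dt\ge(u_1+u_2)T^2/4$. Also
$$(u_1+u_4)(u_1+u_2)\ge u_1(1-u_3)\ge u_1/2 .$$
The first term of $P$ then gives (12).

By (12), the increase of $x_3$ over a step is at most $T^2/8$ times the oscillation of $\psi$ on that step. These oscillations sum to one. Hence $x_3(4)\le-T^2+T^2/8<0$, a contradiction. ∎

Finally, we show that the single-channel assumption cannot be dropped. Modify (9)–(10) by setting
$$\dot x_3=\psi(x_5)(x_1u_2-x_2u_1),\qquad h_3=x_2-x_4,\qquad h_4=-x_2-x_4 . \tag{13}$$

**Theorem 4.** *For this system and all sufficiently small $T$, $T/64\le\delta^*(T)\le CT$.*

*Proof.* By (5), averaging an input over one step changes the resulting state by $O(T^2)$. Grönwall's inequality gives a uniform error $O(T)$, and hence the upper bound.

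For the lower bound, let $\delta=T/64$, $r_0=4\delta$, and $x_4=r=5\delta$. Move $(x_1,x_2)$ counterclockwise at unit speed around the boundary of $[-r_0,r_0]^2$. Then $x_1u_2-x_2u_1=r_0$. Taking $x_3(0)=\delta-Ir_0$ gives $x_3(2)=\delta$ and clearance $\delta$.

Along a safe ZOH trajectory, $x_1u_2-x_2u_1$ is constant on each step. It equals $1/T$ times the determinant of the two endpoint values of $(x_1,x_2)$. On steps meeting $[0,2]$, it is therefore at most $2r^2/T<\delta$. Hence $x_3(4)\le\delta-4I\delta+I\delta<0$, a contradiction. ∎

## V. Conclusions

For control-affine systems with polytopic inputs and single-channel constraints, the optimal physical margin on a finite horizon has worst-case order exactly $T^{4/3}$. The upper bound extends to infinite horizons under a Lipschitz barrier function with exponential decay. The lower bounds apply to every ZOH controller. They are consistent with the quadratic margin of [1], which presumes feasibility of (2), and they show that no higher-order approximation can turn it into a general guarantee under input bounds.

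The construction starts from a known safe trajectory and plans across many steps, so it does not provide a one-step quadratic program. For a single one-sided constraint, we have shown only that the best general exponent lies in $[4/3,\,3/2]$. Its exact value remains open, as does the extension of Theorem 1 to non-polytopic input sets.
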